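# Sparse Sinkhorn divergences and a dimension threshold for Tsallis regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a convex regularization of Optimal Transport can produce sparse plans and a positive Sinkhorn divergence at the same time. For the cost $|x-y|^\alpha$ on $\mathbb R^d$ we show that this is possible if and only if $\alpha<2$. In that range, a truncated Shannon entropy gives a divergence that is positive definite, convex in each argument and metrizes weak convergence on compact sets, for every value of the regularization parameter. For the usual sparse regularizers, the Tsallis entropies with exponent $p>1$, the answer depends on the dimension: some exponent gives a nonnegative divergence if and only if $d+\alpha<3$. For the Euclidean distance, for instance, every $p\le 4/3$ works on the line and no $p>1$ works in the plane.

## 1 Introduction

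Regularized Optimal Transport (OT) is widely used in machine learning as a loss between probability distributions. Given a cost $c$, a convex function $\Phi$ and $\varepsilon>0$, Di Marino and Gerolin [4] study

$$\mathrm{OT}_\varepsilon(\rho_1,\rho_2)=\inf_{\gamma\in\Pi(\rho_1,\rho_2)}\int c\,d\gamma+\varepsilon\int\Phi\Big(\frac{d\gamma}{d(\rho_1\otimes\rho_2)}\Big)\,d(\rho_1\otimes\rho_2)$$

and its debiased version, the $\Phi$-Sinkhorn divergence

$$\widetilde{\mathrm{OT}}_\varepsilon(\rho_1,\rho_2)=\mathrm{OT}_\varepsilon(\rho_1,\rho_2)-\tfrac12\mathrm{OT}_\varepsilon(\rho_1,\rho_1)-\tfrac12\mathrm{OT}_\varepsilon(\rho_2,\rho_2).$$

A main reason to replace the Shannon entropy is that other choices of $\Phi$ give sparse plans. A main reason to keep it is that its divergence is positive, so that the loss is minimized at the target. In this paper we ask whether the two properties are compatible: *for which costs is there a sparse regularization with a positive divergence?*

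The usual proof of positivity factors the kernel $e^{u(x)+u(y)-c(x,y)}$, where $u$ is the self-transport potential, and needs no information on $u$. A sparse kernel does not factor, and its positivity depends on the regularity of $u$. For $c=|x-y|^\alpha$, the relevant space is $H^{(d+\alpha)/2}$.

This is the origin of the threshold for Tsallis entropies. Halfway between two distant atoms, a Tsallis potential has a ridge of the form $-|x_1|$ at the scale of the kernel. Such a ridge belongs locally to $H^{(d+\alpha)/2}$ exactly when $d+\alpha<3$.

### 1.1 Main contributions

Throughout, $c(x,y)=|x-y|^\alpha$ on $\mathbb R^d$, with $\alpha>0$.

- For every $d$ and every $\alpha<2$ we construct sparse entropies whose divergence is positive definite and convex in each argument. For $\alpha\ge2$, every sparse entropy gives negative values (Theorem 2.1).
- Tsallis entropies with $p$ close to $1$ have the same good properties when $d+\alpha<3$. When $d+\alpha\ge3$, every sparse entropy of power growth gives negative values, including the quadratic one (Theorem 2.2).
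- For the distance on the line we obtain the explicit range $1<p\le4/3$ (Proposition 3.2).

We do not determine the largest admissible $p$ when $d+\alpha<3$. In particular, the case $p=2$ is left undecided in that range.

### 1.2 Related work

For the Shannon entropy, Feydy et al. [5] proved positivity, convexity and metrization of weak convergence when $e^{-c/\varepsilon}$ is a positive universal kernel. We follow their idea of deducing these properties from the concavity of $\rho\mapsto\mathrm{OT}_\varepsilon(\rho,\rho)$. The second variation of that divergence is studied in [12]. The extensions to unbalanced transport [18] and to other reference plans [10, 14] keep the Shannon entropy on the plan. Positivity for other entropies was left open in [4, Section 3.3], and we know of no earlier result establishing it for a sparse $\Phi$.

Sparse regularizers were proposed in [2, 13], and the supports of their plans are now understood precisely [7, 8]. Tsallis regularization converges to Shannon regularization as $p\to1$ [19]. Theorem 2.2 shows that positivity need not hold at any stage of this limit. Our truncated entropy is a variational counterpart of the kernel truncation used numerically by Schmitzer [17].

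The linear ancestor of our results is the theorem of Kuttner, Askey and Golubov [11, 1, 6], by which $(1-|x|^\alpha)_+^q$ is positive definite on $\mathbb R^d$ for large $q$ exactly when $\alpha<2$. This corresponds to a constant potential, and it has no dimension threshold. For variable potentials we borrow scale mixtures from the theory of nonstationary covariances [15], and slowly varying partitions of unity from [9].

## 2 Sparse entropies and $\Phi$-Sinkhorn divergences

An *entropy* is here a continuous, strictly convex, superlinear function $\Phi$ on $[0,\infty)$, of class $C^1$ on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$. Its conjugate $\Psi=\Phi^*$ is $C^1$, with $\Psi(0)=0$ and $\Psi'(0)=1$. All measures have compact support.

We use the following facts from [4, Section 3]. We have

$$\mathrm{OT}_\varepsilon(\rho_1,\rho_2)=\max_{u,v}\int u\,d\rho_1+\int v\,d\rho_2-\varepsilon\iint\Psi\Big(\frac{u(x)+v(y)-c(x,y)}{\varepsilon}\Big)d\rho_1d\rho_2,\tag{1}$$

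and the optimal plan has density $\Psi'((u+v-c)/\varepsilon)$. On a compact set $X$, the potentials can be restricted to a bounded equicontinuous family independent of the marginals. It follows that $\mathrm{OT}_\varepsilon$ is weakly continuous on $\mathcal P(X)^2$ and convex in each argument.

**Definition.** An entropy is *sparse* if $\Phi'(0^+)>-\infty$. Equivalently, $\Psi'$ vanishes on a half-line, so that optimal densities can vanish.

**Definition.** The divergence $\widetilde{\mathrm{OT}}_\varepsilon$ is *proper* if it is convex in each argument and, for every compact $X$, there is $\kappa_X>0$ such that

$$\widetilde{\mathrm{OT}}_\varepsilon(\rho_1,\rho_2)\ge\kappa_X\iint e^{-c/\varepsilon}\,d(\rho_1-\rho_2)\,d(\rho_1-\rho_2)\qquad\forall\rho_1,\rho_2\in\mathcal P(X).$$

For $\alpha\le2$ the function $e^{-|x|^\alpha}$ has a positive Fourier transform. Hence a proper divergence is positive definite and metrizes weak convergence on $\mathcal P(X)$.

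We consider two families of sparse entropies.

**Example (Tsallis entropy).** For $p>1$ let $\Phi(z)=\frac{z^p-1-p(z-1)}{p(p-1)}$. The case $p=2$ is the quadratic regularization.

**Example (truncated Shannon entropy).** Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,-2]$, equals $e^{-1/(t+2)}$ just to the right of $-2$, and equals $1$ on $[-1,\infty)$. Let

$$\psi_R(t)=e^t\eta(t/R),\qquad \Phi_R=(\psi_R-1)^*.$$

For large $R$, the first three derivatives of $\psi_R$ are positive on $(-2R,\infty)$. Indeed $\eta',\eta'',\eta'''\ge0$ near $-2$, and further to the right $\eta$ is bounded below. Thus $\Phi_R$ is a sparse entropy with $\Phi_R'(0^+)=-2R$, and $\Phi_R(z)=z\ln z-z+1$ for $z\ge e^{-R}$.

**Theorem 2.1.** *Let $d\ge1$.*

1. *If $\alpha<2$, there is $R_0(d,\alpha)$ such that the divergence of $\Phi_R$ is proper for all $R\ge R_0$ and all $\varepsilon>0$.*
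2. *If $\alpha\ge2$, the divergence of every sparse entropy takes negative values, for every $\varepsilon>0$.*

**Theorem 2.2.** *Let $d\ge1$.*

1. *If $d+\alpha<3$, there is $p_0(d,\alpha)>1$ such that the Tsallis divergence is proper for all $1<p\le p_0$ and all $\varepsilon>0$.*
2. *Let $d+\alpha\ge3$, and let $\Phi$ be a sparse entropy such that $\Phi(z)/z^p$ has a finite positive limit at infinity for some $p>1$. Then its divergence takes negative values, for every $\varepsilon>0$.*

Since $c$ is homogeneous, a dilation reduces all statements to $\varepsilon=1$, and we drop $\varepsilon$ from the notation. For a kernel $K$ and signed measures $\chi,\chi'$ we write

$$K[\chi,\chi']=\iint K(x,y)\,d\chi(x)\,d\chi'(y),\qquad K[\chi]=K[\chi,\chi].$$

For $\alpha<2$ we set $\|\chi\|_\lambda^2=e^{-\lambda c}[\chi]$ and $\|\chi\|=\|\chi\|_1$.

### 2.1 A sufficient condition in the discrete case

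Let $\rho$ have finite support. By symmetry and concavity, (1) with $\rho_1=\rho_2=\rho$ has a maximizer of the form $(u,u)$. With $w(x,y)=u(x)+u(y)-c(x,y)$, it satisfies

$$\int\Psi'(w(x,z))\,d\rho(z)=1\tag{2}$$

for $x\in\operatorname{supp}\rho$. Let $\psi\in C^2$ differ from $\Psi$ by a constant, and set

$$\mathcal Q(\chi,\chi')=\psi(w)[\chi]+2\psi'(w)[\chi,\chi']+2\psi''(w)[\chi'].$$

**Lemma 2.3.** *Let $\alpha<2$, let $X$ be compact and let $\kappa_X\ge0$. Suppose that, for every finitely supported $\rho\in\mathcal P(X)$, we have $\psi''(2u)>0$ and $\mathcal Q(\chi,\chi')\ge\kappa_X\|\chi\|^2$ for all signed measures $\chi,\chi'$ on $\operatorname{supp}\rho$. Then on $\mathcal P(X)$ the divergence is convex in each argument, and $\widetilde{\mathrm{OT}}(\rho_1,\rho_2)\ge\frac{\kappa_X}2\|\rho_1-\rho_2\|^2$.*

*Proof.* By continuity, it is enough to consider measures with full support in a fixed finite set. Let

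$$F(\rho)=\mathrm{OT}(\rho,\rho)=\max_u\Big(2\int u\,d\rho-\Psi(w)[\rho]\Big).$$

The Hessian in $u$ is $a\mapsto-\iint\psi''(w)(a(x)+a(y))^2d\rho\,d\rho$, which is negative definite because of the diagonal terms. So $u$ is unique and depends on $\rho$ in a $C^1$ way, and $F$ is $C^2$.

Let $\chi$ have zero mass, and let $a$ be the derivative of $u$ in the direction $\chi$. In the second variation, the terms containing $\int a\,d\chi$ cancel by (2). This leaves

$$-\tfrac12F''(\rho)(\chi,\chi)=\psi(w)[\chi]+2\psi'(w)[\chi,a\rho]+\tfrac12\iint\psi''(w)(a(x)+a(y))^2d\rho\,d\rho.$$

Since $\frac12(a(x)+a(y))^2\ge2a(x)a(y)$, the right side is at least $\mathcal Q(\chi,a\rho)$. Thus $F+\kappa_X\|\cdot\|^2$ is concave, which gives the convexity. Testing (1) with the symmetric potential of $\rho_1$ gives

$$\mathrm{OT}(\rho_1,\rho_2)\ge F(\rho_1)+\tfrac12F'(\rho_1)(\rho_2-\rho_1)\ge\tfrac12F(\rho_1)+\tfrac12F(\rho_2)+\tfrac{\kappa_X}2\|\rho_1-\rho_2\|^2.\qquad\square$$

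## 3 Positivity via the self-transport kernel

In this section $\alpha<2$, $s=(d+\alpha)/2$, and $\rho$ is finitely supported. In the truncated case we take $\psi=\psi_R$ with $R$ large. In the Tsallis case we replace $\Phi$ by $z^p/p$, which only rescales $\varepsilon$ and adds a constant to the loss. Then

$$\psi(t)=t_+^q/q,\qquad q=p/(p-1),$$

and we assume $q\ge4$. The positive constants $C,\kappa$ may change from line to line. They depend on $d,\alpha,\eta$, but never on $\rho$, $R$ or $q$.

### 3.1 A priori estimates for the symmetric potential

We extend $u$ to $\mathbb R^d$ by imposing (2) at every $x$. This is the $(c,\varepsilon,\Phi)$-transform of [4]. Let $\pi_x$ be the probability measure proportional to $\psi''(w(x,\cdot))\rho$, and let $m(x)=\int w(x,z)\,d\pi_x(z)$.

On measures of zero mass, $\langle\chi,\chi'\rangle_c=-\frac12c[\chi,\chi']$ is a scalar product. Its squared norm $|\chi|_c^2$ is a constant multiple of $\int|\hat\chi(\xi)|^2|\xi|^{-d-\alpha}d\xi$, and $|\delta_x-\delta_y|_c^2=c(x,y)$.

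**Lemma 3.1.** *For all $x,y\in\mathbb R^d$,*

$$u(y)-u(x)\le\int\big(c(y,z)-c(x,z)\big)d\pi_x(z)=c(x,y)-2\langle\delta_y-\delta_x,\pi_x-\delta_x\rangle_c,\tag{3}$$

$$2u(x)\ge m(x)+2|\pi_x-\delta_x|_c^2.\tag{4}$$

*Proof.* Subtract (2) at $x$ from (2) at $y$. Since $\psi'$ is convex, we get $\int w(y,z)\,d\pi_x(z)\le m(x)$, which is (3). Integrating in $y$ gives $w[\pi_x]\le m(x)$. Therefore

$$2|\pi_x-\delta_x|_c^2=w[\pi_x-\delta_x]=w[\pi_x]-2m(x)+2u(x)\le2u(x)-m(x).\qquad\square$$

In the truncated case, $|\psi^{(j)}(t)-e^t|\le C_je^t\mathbf 1_{t\le-R}$. By (2), both $\int e^{w}d\rho$ and $\int\psi''(w)d\rho$ then lie in $[\frac12,2]$. As $t\psi''(t)\ge-C$, we get $m\ge-C$, and so $u\ge-C$.

In the Tsallis case, (2) gives $m(x)=1/\int w_+^{q-2}d\rho$, which is at least $1$ by Jensen's inequality. Writing $\sigma=2u$, we obtain

$$\sigma\ge m\ge1,\qquad \pi_x\le\sigma(x)\,w(x,\cdot)_+^{q-2}\rho,\qquad|\pi_x-\delta_x|_c^2\le u(x).\tag{5}$$

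In both cases $\psi''(2u)>0$. Moreover, (2) forces $w(x,z)\le1$ for some $z\in\operatorname{supp}\rho$. Hence $u$ is locally bounded, uniformly in $\rho\in\mathcal P(X)$.

These bounds already suffice on the line.

**Proposition 3.2.** *Let $d=\alpha=1$ and $1<p\le4/3$. Then the Tsallis divergence is nonnegative and convex in each argument.*

*Proof.* By (3), $u$ is $1$-Lipschitz. So the intervals $I_x=[x-u(x),x+u(x)]$ satisfy $|I_x\cap I_y|=w(x,y)_+$. If $h\in C^2[0,\infty)$ and $h(0)=h'(0)=0$, then

$$h(w(x,y)_+)=\iint_{a<b}\mathbf 1_{[a,b]\subset I_x}\mathbf 1_{[a,b]\subset I_y}\,h''(b-a)\,da\,db.$$

Apply this to $h=\psi,\psi',\psi''$. Let $Y$ and $Y'$ be the masses of $\{x:[a,b]\subset I_x\}$ under $\chi$ and $\chi'$. With the derivatives evaluated at $b-a$,

$$\mathcal Q(\chi,\chi')=\iint_{a<b}\big(\psi^{(2)}Y^2+2\psi^{(3)}YY'+2\psi^{(4)}Y'^2\big)\,da\,db.$$

The integrand is nonnegative, because $2\psi^{(2)}\psi^{(4)}-(\psi^{(3)})^2=(q-1)^2(q-2)(q-4)t^{2q-6}\ge0$. Lemma 2.3 concludes the proof. $\square$

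The general case requires Sobolev estimates, which are proved in Appendix A. The $H^s$ norm on a ball or cube is the infimum of the norms of extensions.

**Lemma 3.3 (truncated case).** *Let $d\ge2$. For every cube $Q$ of side $2$ we have $\|u\|_{H^s(Q)}\le C(1+|\inf_Qu|)^d$.*

In the Tsallis case the natural length scale varies from point to point. We set

$$r(x)=\Big(\frac{\sigma(x)}q\Big)^{1/\alpha},\qquad W=\frac{w(x,y)}{\sqrt{\sigma(x)\sigma(y)}},\qquad\tau=\frac{c(x,y)}{\sigma(x)},\qquad\beta=\min\Big(1,\frac1\alpha\Big)>\frac12.$$

**Lemma 3.4 (Tsallis case).** *Let either $d=2$ and $\alpha<1$, or $d=1$ and $1\le\alpha<2$. For $q$ large and all $x,y$:*

1. *$\sigma(y)/\sigma(x)\le1+C(\tau+\tau^\beta)$. If $|x-y|\le20r(x)$, then $|\ln(\sigma(y)/\sigma(x))|\le C\tau^\beta\le Cq^{-\beta}$.*
2. *$1-c(x,y)/\sqrt{\sigma(x)\sigma(y)}\le W\le(1+\tau)^{-\kappa}$.*
3. *The function $z\mapsto q^\beta\ln\big(\sigma(x+r(x)z)/\sigma(x)\big)$ has $H^s$ norm at most $C$ on the unit ball.*

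### 3.2 Kernels as bilinear forms

We use three standard facts.

**(F1)** The Fourier transform of $e^{-|x|^\alpha}$ is comparable to $(1+|\xi|)^{-d-\alpha}$ [3]. Hence $\|\cdot\|$ is equivalent to the $H^{-s}$ norm, and $\|\chi\|_\lambda\le C(\lambda/\lambda'+\lambda'/\lambda)^C\|\chi\|_{\lambda'}$.

**(F2)** Since $s>d/2$, the space $H^s$ is an algebra, so its elements are multipliers of $H^{-s}$. For real $f$ we have $\|e^{if}-1\|_{H^s}\le C(1+\|f\|_{H^s})^C$ [16, Chapters 4 and 5].

**(F3)** Let smooth functions $\phi_j$ have supports with bounded overlap and uniformly bounded derivatives of each order. Then $\sum_j\|\phi_j\chi\|^2\le C\|\chi\|^2$. This is dual to $\|\sum\phi_jf_j\|_{H^s}^2\le C\sum\|f_j\|_{H^s}^2$, which follows by interpolation from integer orders.

The next lemma is proved in Appendix B.

**Lemma 3.5.** *There is an integer $N=N(d,\alpha)$ with the following property. Let $A\ge1$, and let $E,E'$ be balls or cubes with $c\le A$ on $E\times E'$. Let $f,g$ be real functions with $\|f\|_{H^s(E)},\|g\|_{H^s(E')}\le A$. Let $U\subset\mathbb R^3$ be the $1$-neighbourhood of the range of $(f(x),g(y),c(x,y))$ on $E\times E'$. Then, for $H\in C^N(U)$ and measures $\chi$ on $E$ and $\chi'$ on $E'$,*

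$$\big|H(f(x),g(y),c(x,y))[\chi,\chi']\big|\le CA^N\|H\|_{C^N(U)}\|\chi\|\,\|\chi'\|.$$

### 3.3 The truncated Shannon entropy

*Proof of Theorem 2.1(1).* Since $\mathbb R\subset\mathbb R^2$, we may assume $d\ge2$. For $i=0,1,2$ write $\psi^{(i)}(t)=e^t(1+\zeta_i(t))$. The functions $\zeta_i$ vanish on $[-R,\infty)$ and are bounded in $C^N$ uniformly in $R$. With $\mu=e^u\chi$, $\mu'=e^u\chi'$ and $E_i=e^{-c}\zeta_i(w)$,

$$\mathcal Q(\chi,\chi')=\|\mu+\mu'\|^2+\|\mu'\|^2+E_0[\mu]+2E_1[\mu,\mu']+2E_2[\mu'].$$

Take a periodic partition of unity $(\phi_j)$ subordinate to the cubes $Q_j=j+(-1,1)^d$, $j\in\mathbb Z^d$. Fix $j,k$ and let $M=1+|j-k|$.

If $E_i$ does not vanish identically on $Q_j\times Q_k$, then $u(x)+u(y)+R\le c(x,y)\le CM^2$ at some point of this set. As $u\ge-C$, the numbers $R$, $|\inf_{Q_j}u|$ and $|\inf_{Q_k}u|$ are then all at most $CM^2$. Lemmas 3.3 and 3.5, with $H(a,b,t)=e^{-t}\zeta_i(a+b-t)$, give

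$$|E_i[\phi_j\mu,\phi_k\mu']|\le CM^Ce^{-\kappa M^\alpha}\,\mathbf 1_{R\le CM^2}\,\|\phi_j\mu\|\,\|\phi_k\mu'\|.$$

The row and column sums of these coefficients tend to $0$ as $R\to\infty$. By Schur's test and (F3), the norm of the bilinear form $E_i$ tends to $0$, uniformly in $\rho$.

Since $\|\mu+\mu'\|^2+\|\mu'\|^2\ge\frac13(\|\mu\|^2+\|\mu'\|^2)$, we obtain $\mathcal Q(\chi,\chi')\ge\frac14\|e^u\chi\|^2$ for $R\ge R_0(d,\alpha)$. For $\rho\in\mathcal P(X)$, Lemma 3.3 and (F2) show that $e^{-u}$ is a uniformly bounded multiplier on measures carried by $X$. So $\mathcal Q\ge\kappa_X\|\chi\|^2$ with $\kappa_X>0$, and Lemma 2.3 applies. $\square$

### 3.4 The Tsallis entropy

*Proof of Theorem 2.2(1).* The case $d=1$, $\alpha<1$ follows from the case $d=2$, so we may use Lemma 3.4. Let $q$ be large.

*Step 1: a partition of unity.* Choose a maximal family of disjoint balls $B(x_j,r(x_j)/8)$. Set

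$$r_j=r(x_j),\qquad\sigma_j=\sigma(x_j),\qquad\lambda_j=q/\sigma_j=r_j^{-\alpha},\qquad B_j=B(x_j,r_j).$$

By Lemma 3.4(1), $r(y)/r(x)\in[\frac12,2]$ whenever $|x-y|\le20r(x)$. Hence the balls $B(x_j,r_j/2)$ cover $\mathbb R^d$, and the $B_j$ have bounded overlap. Normalizing bump functions gives a partition of unity with $\phi_j\in C_c^\infty(B_j)$ and $|D^n\phi_j|\le C_nr_j^{-n}$. Define

$$\mathcal N(\mu)^2=\sum_j\|\phi_j\mu\|_{\lambda_j}^2,\qquad M_{jk}=1+\frac{|x_j-x_k|}{\min(r_j,r_k)}.$$

If $r_j\le r_k$, Lemma 3.4(1) gives

$$1\le\sigma_k/\sigma_j\le1+Cq^{-\beta}M_{jk}^2.\tag{6}$$

A comparison of volumes then shows that $\#\{k:M_{jk}\le M\}\le CM^C$ for every $j$.

*Step 2: a positive reference kernel.* Let

$$V=\frac{\sqrt{\sigma(x)\sigma(y)}}{u(x)+u(y)+c(x,y)}.$$

The arithmetic-geometric mean inequality gives $V\le(1+2\tau)^{-1/2}$. We claim that

$$V^q[\mu]\ge\kappa\,\mathcal N(\mu)^2.\tag{7}$$

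By the Gamma integral,

$$V^q[\mu]=\int_0^\infty\|G_\lambda\mu\|_\lambda^2\,\frac{d\lambda}\lambda,\qquad G_\lambda=\Gamma(q)^{-1/2}(\lambda\sigma)^{q/2}e^{-\lambda\sigma/2}.$$

Let $J_j=\{\lambda:|\ln(\lambda/\lambda_j)|\le q^{-1/2}\}$. The central limit theorem for the Gamma law gives $\int_{J_j}G_\lambda(x_j)^2\,d\lambda/\lambda\ge\frac12$. With $\ell=\ln(\sigma/\sigma_j)$,

$$\ln\frac{G_\lambda}{G_\lambda(x_j)}=\frac{q-\lambda\sigma_j}2\,\ell-\frac{\lambda\sigma_j}2\,(e^\ell-1-\ell).$$

Take $\lambda\in J_j$ and use $r_j$ as the unit of length. By Lemma 3.4(3), this function has $H^s(B_j)$ norm at most $C(q^{1/2-\beta}+q^{1-2\beta})\le C$. So (F1) and (F2) give

$$\|\phi_j\mu\|_{\lambda_j}^2\le C\int_{J_j}\|\phi_jG_\lambda\mu\|_\lambda^2\,\frac{d\lambda}\lambda.$$

For fixed $\lambda$, the balls with $\lambda\in J_j$ have radii comparable to $\lambda^{-1/\alpha}$. Summing over $j$ and using (F3) at that scale proves (7).

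*Step 3: comparison.* Let

$$K_0=W_+^q,\qquad K_1=W_+^{q-1}\sqrt{\sigma(y)/\sigma(x)},\qquad K_2=W_+^{q-2}.$$

We claim that, as $q\to\infty$ and uniformly in $\rho$,

$$|(K_i-V^q)[\mu,\mu']|\le o(1)\,\mathcal N(\mu)\,\mathcal N(\mu').\tag{8}$$

Let $e_{jk}$ be the norm of $K_i-V^q$ as a bilinear form on measures carried by $B_j$ and $B_k$, for the norms $\|\cdot\|_{\lambda_j}$ and $\|\cdot\|_{\lambda_k}$. We may assume $r_j\le r_k$, since exchanging $x$ and $y$ only inverts the last factor of $K_1$. Write $M=M_{jk}$ and take $r_j$ as the unit of length, so that the cost becomes $t=\lambda_jc$. Set

$$f=q^\beta\ln(\sigma/\sigma_j)\ \text{ on }B_j,\qquad g=q^\beta\ln(\sigma/\sigma_k)\ \text{ on }B_k.$$

By (6) and Lemma 3.4, Lemma 3.5 applies with $A=CM^C$. On the corresponding set $U$ we have $|f|,|g|\le C$ and $-1\le t\le CM^C$. By (F1), passing from $\|\cdot\|_{\lambda_j}$ to $\|\cdot\|_{\lambda_k}$ costs another factor $CM^C$.

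As functions of $(f,g,t)$,

$$W=\cosh\frac\delta2-\frac{t'}q,\qquad V=\Big(\cosh\frac\delta2+\frac{t'}q\Big)^{-1},$$

where

$$\delta=\ln\frac{\sigma(y)}{\sigma(x)}=\ln\frac{\sigma_k}{\sigma_j}+q^{-\beta}(g-f),\qquad t'=t\,e^{-\delta/2-q^{-\beta}f}.$$

By (6), $\|e^{\pm\delta/2}-1\|_{C^N(U)}\le Cq^{-\beta}M^2$. Since $2(\cosh\frac\delta2-1)=(e^{\delta/2}-1)(1-e^{-\delta/2})$, we obtain

$$\|q(1-Y)-t\|_{C^N(U)}\le Cq^{1-2\beta}M^C\qquad\text{for }Y\in\{W,V\}.\tag{9}$$

For $M$ bounded, (9) shows that $K_i$ and $V^q$ both converge to $e^{-t}$ in $C^N(U)$. Thus $e_{jk}\to0$ uniformly on $\{M_{jk}\le M_0\}$, for each $M_0$.

Now let $M>7$. Then $|x_j-x_k|>3r_k$, since otherwise $r_k\le2r_j$ and $M\le7$. So $|x-y|\ge|x_j-x_k|/3$ on $B_j\times B_k$. By Lemma 3.4(2) and the bound on $V$, we have on this set

$$W,V\le Y_*:=(1+\kappa M^\alpha/q)^{-\kappa}.$$

Take a smooth $\omega$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Without changing the kernels on $B_j\times B_k$, we replace $Y_+^{q-i}$ by

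$$h(Y)=Y_+^{q-i}\,\omega\big(q(Y/Y_*-1)\big).$$

For $n\le N$ we have $|h^{(n)}|\le Cq^nY_*^{q-2-N}$. By (9), the derivatives of $Y$ of orders $1$ to $N$ are at most $CM^C/q$. Hence $e_{jk}\le CM^CY_*^{q/2}$. Since $(1+a/q)^q$ increases with $q$, for every $n$ we get $e_{jk}\le C_nM_{jk}^{-n}$ as soon as $q\ge q(n)$.

Together with the counting bound of Step 1, these two estimates show that the row and column sums of $(e_{jk})$ tend to $0$ uniformly. Schur's test gives (8).

*Step 4: conclusion.* With $\mu=\sigma^{q/2}\chi$ and $\mu'=q\sigma^{q/2-1}\chi'$,

$$q\,\mathcal Q(\chi,\chi')=K_0[\mu]+2K_1[\mu,\mu']+2(1-1/q)K_2[\mu'].$$

If each $K_i$ is replaced by $V^q$, the right side becomes

$$V^q[\mu+\mu']+(1-2/q)V^q[\mu']\ge\tfrac14\big(V^q[\mu]+V^q[\mu']\big).$$

By (7) and (8), $q\,\mathcal Q(\chi,\chi')\ge\kappa\,\mathcal N(\mu)^2$ for $q\ge q_0(d,\alpha)$.

Fix such a $q$ and a compact set $X$. For $\rho\in\mathcal P(X)$, the number of balls $B_j$ meeting $X$ is uniformly bounded. Their radii are bounded above and below, and $\sigma^{-q/2}$ is a uniformly bounded multiplier on each of them. Writing $\chi=\sum_j\sigma^{-q/2}\phi_j\mu$, we get $\|\chi\|\le C_{X,q}\,\mathcal N(\mu)$. Lemma 2.3 concludes the proof. $\square$

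## 4 Obstructions to positivity

We now perturb measures with one or two atoms. Let $e_1$ be the first coordinate vector, and set

$$\bar u(x)=\min\big(|x-e_1|^\alpha,|x+e_1|^\alpha\big),\qquad\bar w(x,y)=\bar u(x)+\bar u(y)-c(x,y).$$

**Lemma 4.1.** *Let $\Phi$ be a sparse entropy with $\widetilde{\mathrm{OT}}\ge0$.*

1. *The kernel $\Psi(|x|^\alpha+|y|^\alpha-|x-y|^\alpha)$ is positive semidefinite.*
2. *If $\Phi(z)/z^p$ has a finite positive limit and $q=p/(p-1)$, then $\bar w_+^q[\chi]\ge0$ for every signed measure $\chi$ that is even in $x_1$.*

*Proof.* Let $\rho$ be uniform on $S=\{0\}$ or on $S=\{\pm Le_1\}$, and let $n=\#S$. Set $u=\frac12\Phi'(n)+\operatorname{dist}(\cdot,S)^\alpha$ and $w=u(x)+u(y)-c$. If $a(x)$ is the atom nearest to $x$, then $\Psi'(w(x,a(x)))=n$.

Let $\chi_1,\chi_2$ be positive measures on a finite set $Z$ disjoint from $S$, with masses $m_1,m_2$. When $n=2$, assume that they are even in $x_1$ and that

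$$w(x,-a(x))\le\Phi'(0^+)\qquad\text{for all }x\in Z\cup S.\tag{10}$$

For small $t>0$ let $\nu_i=(1-tm_i)\rho+t\chi_i$. We build a coupling of $\nu_i$ and $\nu_j$, with density $P$, as follows.

- On $Z\times Z$, take $P=\Psi'(w)$.
- Complete the marginals at each $x\in Z$ using the pairs $(x,a(x))$ and $(a(x),x)$. On these pairs $P=n+O(t)$.
- On each pair $(a,a)$ with $a\in S$, put the mass $\frac1n\big(1-tm_i-tm_j+t^2\Psi'(w)[\chi_i,\chi_j]\big)$. By symmetry this completes both marginals, and there $P=n+O(t^2)$.
- Elsewhere, take $P=0$.

The gap between the primal value of this coupling and the dual value of $(u,u)$ is

$$\iint\big(\Phi(P)+\Psi(w)-Pw\big)\,d\nu_i\,d\nu_j.$$

The integrand vanishes on the first and last groups of pairs, using (10) for the last. On the other two groups it is $o(|P-n|)$. The second group has measure $O(t)$, so the gap is $o(t^2)$. With $\chi=\chi_1-\chi_2$, it follows that

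$$\widetilde{\mathrm{OT}}(\nu_1,\nu_2)=\tfrac12\Psi(w)[\nu_1-\nu_2]+o(t^2)=\tfrac{t^2}2\big(\Psi(w)[\chi]-k_n(m_1-m_2)^2\big)+o(t^2).$$

Here $k_n=\frac1n\Psi(\Phi'(n))-\frac{n-1}n\Phi(0)$ is the common value of $\Psi(w)[\delta_x,\rho]$ for $x\in Z\cup S$. For $n=1$ we have $k_1=0$. Since the kernel in (1) vanishes when $x=0$, this proves (1).

For (2), take a finitely supported even measure that avoids $\pm e_1$ and the hyperplane $\{x_1=0\}$, and dilate it by $L$. Since $w(Lx,Ly)=\Phi'(2)+L^\alpha\bar w(x,y)$, condition (10) holds for large $L$. As $\lambda\to\infty$, $\Psi(\lambda t)/\lambda^q$ converges locally uniformly to a positive multiple of $t_+^q$. Dividing by $L^{\alpha q}$ gives (2) for such measures, and the general case follows by weak approximation. $\square$

*Proof of Theorem 2.1(2).* It suffices to treat $d=1$. Suppose that $\widetilde{\mathrm{OT}}\ge0$.

If $\alpha>2$, test Lemma 4.1(1) with $\delta_h+\delta_{-h}$. The result is $(8-2^{\alpha+1})h^\alpha+o(h^\alpha)$, which is negative for small $h>0$.

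If $\alpha=2$, the kernel is $\Psi(2xy)$. Testing with even and odd measures shows that $f_\pm(a+b)$ is a positive semidefinite kernel, where $f_\pm(a)=\Psi(2e^a)\pm\Psi(-2e^a)$. A continuous function with this property is a two-sided Laplace transform of a positive measure [20, Chapter VI, §21], hence real analytic. So $\Psi$ is analytic on $(-\infty,0)$. It equals $-\Phi(0)<0$ near $-\infty$, and therefore on the whole half-line. This contradicts $\Psi(0)=0$. $\square$

*Proof of Theorem 2.2(2).* By Theorem 2.1(2) we may assume $\alpha<2$. Then $d\ge2$ and $s\ge3/2$. Suppose that $\widetilde{\mathrm{OT}}\ge0$. We work in a small ball around $0$, where $\bar w$ is close to $2$, and we let $h$ be a smooth function equal to $t^q$ near $2$.

The function $v=(|x-e_1|^\alpha-|x+e_1|^\alpha)/x_1$ is smooth near $0$, with $v(0)=-2\alpha$. Let $u_\theta=|x+e_1|^\alpha+\theta x_1v$, so that $\bar u=u_0$ for $x_1\le0$ and $\bar u=u_1$ for $x_1\ge0$. For every smooth $H$, with $x_1^+=\max(x_1,0)$,

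$$H(\bar u)=H(u_0)+x_1^+\,v\int_0^1H'(u_\theta)\,d\theta.$$

Using this in both variables gives $h(\bar w)=\sum_{i,j\in\{0,1\}}(x_1^+)^i(y_1^+)^j\,T_{ij}$, where

$$T_{ij}(x,y)=v(x)^iv(y)^j\int_0^1\!\!\int_0^1h^{(i+j)}\big(u_{i\theta}(x)+u_{j\theta'}(y)-c(x,y)\big)\,d\theta\,d\theta'.$$

By Lemma 3.5 and (F2), each $T_{ij}$ is a bounded bilinear form for $\|\cdot\|$.

Consider the even measures on $\mathbb R$

$$\omega_n=\frac1n\sum_{k=n+1}^{2n}2^k\big(\delta_{2^{-k}}+\delta_{-2^{-k}}-2\delta_0\big).$$

We have

$$|\hat\omega_n(\xi)|\le\frac Cn\sum_{k=n+1}^{2n}\min(2^k,2^{-k}\xi^2)\le\frac Cn\min(|\xi|,4^n).$$

Let $\varphi$ be a smooth probability density on $\mathbb R^{d-1}$, supported near $0$. Since $2s\ge3$,

$$\|\omega_n\otimes\varphi\|^2\le C_\varphi\int|\hat\omega_n(\xi)|^2(1+|\xi|)^{-3}d\xi\le C'_\varphi/n.$$

On the other hand, $x_1^+\omega_n\otimes\varphi=\frac1n\sum_k\delta_{2^{-k}}\otimes\varphi$ converges to $\delta_0\otimes\varphi$ weakly, hence in the norm $\|\cdot\|$.

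Apply Lemma 4.1(2) to $(b_0\delta_0+b_1\omega_n)\otimes\varphi$. Letting $n\to\infty$ and then $\varphi\to\delta_0$, we obtain

$$\sum_{i,j\in\{0,1\}}b_ib_j(-2\alpha)^{i+j}h^{(i+j)}(2)\ge0\qquad\text{for all }b_0,b_1\in\mathbb R.$$

This requires $h(2)h''(2)\ge h'(2)^2$, that is $q(q-1)\ge q^2$, which is false. $\square$

## Appendix A. Section 3.1: A priori estimates for the symmetric potential

For $\alpha\le1$, (3) and the triangle inequality give $u(y)-u(x)\le c(x,y)$. For $1<\alpha<2$ we have $(a+b)^\alpha\le a^\alpha+b^\alpha+\alpha a^{\alpha-1}b$ for $a,b\ge0$. Using this in both orders in (3), we get

$$u(y)-u(x)-c(x,y)\le\alpha\min\Big\{|x-y|\int|x-z|^{\alpha-1}d\pi_x(z),\ \ |x-y|^{\alpha-1}\int|x-z|\,d\pi_x(z)\Big\}.\tag{11}$$

### Proof of Lemma 3.3

Let $\nu_x=e^{w(x,\cdot)}\rho$. Its mass lies in $[\frac12,2]$, and $|\psi^{(j)}(w(x,\cdot))|\rho\le C_j\nu_x$. Let $\Theta=u+C_0$, with $C_0$ chosen so that $\Theta\ge1$.

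*Moments.* We first show that

$$\int|x-z|^{d(\alpha-1)_+}\,d\nu_x(z)\le C\,\Theta(x)^d.\tag{12}$$

Only $\alpha>1$ needs a proof. For $e=\pm e_i$,

$$\int e^{c(x,z)-c(x+e,z)}d\nu_x(z)\le2e^{u(x)-u(x+e)}\le Ce^{\Theta(x)}.$$

When $|x-z|\ge C$, one of these $2d$ exponents is at least $\kappa|x-z|^{\alpha-1}$. So $\int\exp(\kappa|x-z|^{\alpha-1})\,d\nu_x\le Ce^{\Theta(x)}$. Splitting the integral in (12) at $\kappa|x-z|^{\alpha-1}=2\Theta(x)$ proves (12). By (11), (12) and $\pi_x\le C\nu_x$, we also get $\sup_Q\Theta\le C\inf_Q\Theta$.

*Derivatives.* Off the finite set $\operatorname{supp}\rho$, the function $u$ is smooth by the implicit function theorem. Let

$$\omega=1+|x-z|^{\alpha/d-1}+|x-z|^{(\alpha-1)_+},\qquad\Omega(x)=\Big(\int\omega^d\,d\nu_x(z)\Big)^{1/d}.$$

Then $|D_x^jc(x,z)|\le C\omega^j$ for $1\le j\le d$. Differentiating (2) $j$ times expresses $D^ju\int\psi''(w)\,d\rho$ as the sum of $\int\psi''(w)D^jc\,d\rho$ and multiples of

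$$\int\psi^{(n+1)}(w)\,D^{j_1}w\cdots D^{j_n}w\,d\rho,\qquad n\ge2,\quad j_i\ge1,\quad j_1+\dots+j_n=j.$$

Induction and Hölder's inequality give $|D^ju|\le C\Omega^j\le C\Omega^d$ for $1\le j\le d$.

*Integration.* Let $x_*$ maximize $u$ on $\overline Q$. Let $\nu$ be the restriction of $e^{u(x_*)+u}\rho$ to the $1$-neighbourhood of $Q$. On that neighbourhood, $\nu_x\le\nu\le C\nu_{x_*}$ for all $x\in Q$. So $\nu$ has mass at most $C$, and

$$\Omega(x)^d\le C(\inf_Q\Theta)^d+C\int|x-z|^{\alpha-d}\,d\nu(z)\qquad\text{on }Q.$$

Take $b=d/(d-\alpha/2)\in(1,2)$. Then $|x|^{\alpha-d}\in L^b_{\rm loc}$, so the derivatives of $u$ up to order $d$ have $L^b(Q)$ norm at most $C(\inf_Q\Theta)^d$. They are the distributional derivatives, because $d\ge2$ and almost every line parallel to an axis misses $\operatorname{supp}\rho$. Finally $d-d/b=s-d/2$, so $W^{d,b}(Q)\subset H^s(Q)$ by the Sobolev embedding. $\square$

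### Proof of Lemma 3.4

Write $\Delta=u(y)-u(x)-c(x,y)$, so that $w(x,y)=\sigma(x)+\Delta$.

*An angle estimate.* Let $x\ne y$. Let $\varphi\ge0$ be a fixed bump function, rescaled to the ball $B(y,|x-y|/2)$, with $\varphi(y)=1$. For every $\lambda\ge0$, the measure $\chi=\delta_y-\delta_x+\lambda(\pi_x-\delta_x)$ satisfies

$$1\le\int\varphi\,d\chi\le C|x-y|^{-\alpha/2}|\chi|_c,$$

by the Cauchy–Schwarz inequality in Fourier variables. Thus $|\chi|_c\ge\kappa|\delta_y-\delta_x|_c$. Minimizing over $\lambda$ shows that

$$-\langle\delta_y-\delta_x,\pi_x-\delta_x\rangle_c\le\theta_0\,|\delta_y-\delta_x|_c\,|\pi_x-\delta_x|_c$$

for a constant $\theta_0<1$. By (3) and (5),

$$\Delta\le2\theta_0\sqrt{u(x)\,c(x,y)}.\tag{13}$$

*A moment estimate for $d=1$, $\alpha>1$.* Let $L^\alpha\ge64\sigma(x)$, and let

$$I=\{z\in[x+L,x+2L]:w(x,z)>0\}.$$

For $z,z'\in I$ we have $u(z),u(z')>L^\alpha-u(x)$, so $w(z,z')\ge L^\alpha-\sigma(x)\ge L^\alpha/2$. Equation (2) at a point of $I$ then gives $\rho(I)\le(L^\alpha/2)^{1-q}$. By (13), $w(x,z)\le4\sqrt{\sigma(x)L^\alpha}$ on $I$. So (5) yields

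$$\pi_x(I)\le\big(64\sigma(x)/L^\alpha\big)^{q/2}\le\big(64\sigma(x)/L^\alpha\big)^2.$$

The same holds to the left of $x$. Summing over dyadic $L$ gives $\int|x-z|\,d\pi_x\le C\sigma(x)^{1/\alpha}$. By (11) and Jensen's inequality,

$$\Delta\le C\sigma(x)\min(\tau^\beta,\tau^{1-\beta}).\tag{14}$$

This also holds for $\alpha\le1$, where $\Delta\le0$.

*Proof of (1).* The first inequality follows from (14). If $|x-y|\le20r(x)$, then $\tau\le400/q$, so $\sigma(y)/\sigma(x)\le1+C\tau^\beta$. If $a=\sigma(x)/\sigma(y)\ge1$, exchanging $x$ and $y$ gives $a\le1+C\tau^\beta a$. For large $q$ this implies $a\le1+C\tau^\beta$.

*Proof of (2).* The lower bound is the arithmetic-geometric mean inequality. For the upper bound we may assume $w>0$ and $\sigma(x)\le\sigma(y)$.

If $\Delta\le0$, then $w\le\sigma(x)$ and $w\le\sigma(y)-c$, so $W^2\le1-c/\sigma(y)$. If $\Delta>0$, then (13) gives

$$1-W^2=\frac{4u(x)c-\Delta^2}{4u(x)u(y)}\ge(1-\theta_0^2)\frac c{u(y)}.$$

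In both cases, part (1) gives $W^2\le1-\kappa\tau/(1+\tau)$. This proves the claim for $\tau$ in any fixed bounded range.

For $\tau\ge1$, (14) gives $w\le C\sigma(x)\tau^{1-\beta}$, while $w>0$ forces $\sigma(y)\ge c=\tau\sigma(x)$. Hence $W\le C\tau^{1/2-\beta}$, which proves the claim for large $\tau$.

*Proof of (3).* Let $x_*$ maximize $\sigma$ on the closed ball $B=\overline B(x,10r(x))$, and let

$$\nu=(\sigma(x_*)\sigma)^{(q-1)/2}\rho|_B.$$

By parts (1) and (2), $W(x_*,\cdot)\ge1-C/q$ on $B$. So equation (2) at $x_*$ gives $\nu(B)\le C$. By (5) and $W\le1$, we have $\pi_y|_B\le2\nu$ for all $y\in B$.

Now translate $x$ to $0$, take $r(x)$ as the unit of length, and divide $u$ by $r(x)^\alpha$. Inequality (3) is unchanged, and $2u(0)=q$. Let $B_a$ denote the ball of radius $a$ around $0$. Set $v=u-u(0)$ and $\Lambda=q^{1-\beta}\ge1$. By part (1), $|v|\le C\Lambda$ on $B_{10}$.

For $|h|\le1$ write $\nabla_h^2v=v(\cdot+h)+v(\cdot-h)-2v$. For $y\in B_5$, (3) gives

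$$\nabla_h^2v(y)\le C|h|^2+2\int\big|\nabla_h^2c(\cdot,z)(y)\big|\,d\nu(z).$$

In our range of $(d,\alpha)$, the Hessian of $|y|^\alpha$ is a locally finite measure. So the positive part of $\nabla_h^2v$ has $L^1(B_5)$ norm at most $C|h|^2$. Let $\varphi\in C_c^\infty(B_5)$ be nonnegative and equal to $1$ on $B_4$. Then $|\int\varphi\,\nabla_h^2v|=|\int v\,\nabla_h^2\varphi|\le C\Lambda|h|^2$, and therefore

$$\|\nabla_h^2v\|_{L^1(B_4)}\le C\Lambda|h|^2.\tag{15}$$

We also have

$$\|v(\cdot+h)-v\|_{L^b(B_4)}\le C_b\Lambda|h|\tag{16}$$

for the following exponents $b$.

- If $d=1$, part (1) gives (16) with $b=\infty$.
- If $d=2$, (3) at $y$ and at $y+h$ bounds $|v(y+h)-v(y)|$ by $C|h|+2\int|c(y+h,z)-c(y,z)|\,d\nu(z)$. This gives (16) for every $b<2/(1-\alpha)$, since the gradient of $|y|^\alpha$ is then in $L^b_{\rm loc}$.

Interpolating between (15) and (16), with $b>2$,

$$\|\nabla_h^2v\|_{L^2(B_4)}\le C\Lambda|h|^{1+\theta},\qquad\theta=\frac{b-2}{2(b-1)}.$$

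For $d=1$ we have $1+\theta=3/2>s$. For $d=2$, $\theta$ can be taken arbitrarily close to $\alpha/(1+\alpha)$. This exceeds $\alpha/2$ because $\alpha<1$, so again we can choose $1+\theta>s$.

Let $\varphi_1\in C_c^\infty(B_2)$ equal $1$ on $B_1$. By (16) and the product rule for differences, $\|\nabla_h^2(\varphi_1v)\|_{L^2(\mathbb R^d)}\le C\Lambda|h|^{1+\theta}$. The characterization of $H^s$ by second differences gives $\|\varphi_1v\|_{H^s}\le C\Lambda$. On $B_1$,

$$\ln\frac{\sigma}{\sigma(0)}=\ln\Big(1+\frac{2\varphi_1v}q\Big).$$

Expanding the logarithm in the algebra $H^s$ bounds its norm by $C\Lambda/q=Cq^{-\beta}$. $\square$

## Appendix B. Section 3.2: Kernels as bilinear forms

### Proof of Lemma 3.5

Multiply $H$ by a cutoff that equals $1$ on the range of $(f,g,c)$, is supported in $U$, and has universally bounded derivatives. Since $H^s\subset L^\infty$, the set $U$ lies in a box of side $CA$. So the new function $H$ satisfies

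$$|\hat H(\theta)|\le CA^3\|H\|_{C^N(U)}(1+|\theta|)^{-N}.$$

By Fourier inversion, the kernel is a superposition of the kernels $e^{i\theta_1f(x)}e^{i\theta_2g(y)}e^{i\theta_3c(x,y)}$, with weights proportional to $\hat H(\theta)$. Below, $P$ denotes a quantity bounded by $C(A(1+|\theta|))^{N_1}$, where $N_1$ depends only on $d$ and $\alpha$. By (F2), the first two factors are multipliers of $H^{-s}$ with norm at most $P$.

Let $\varphi\in C_c^\infty(B(0,2))$ equal $1$ on the closed unit ball. On $E\times E'$, the third factor equals $k(x-y)$, where

$$k(z)=e^{i\theta_3|z|^\alpha}\varphi(A^{-1/\alpha}z).$$

The function $k-\varphi$ is supported in $\{|z|\le2A^{1/\alpha}\}$ and satisfies $|D^j(k-\varphi)|\le P|z|^{\alpha-j}$ for $0\le j\le d+2$. Decompose it smoothly on dyadic annuli $|z|\approx\ell$. The piece at scale $\ell$ has Fourier transform bounded by

$$P\,\ell^{d+\alpha}\min\big(1,(\ell|\xi|)^{-d-2}\big).$$

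Since $\alpha<2$, summing over $\ell\le CA^{1/\alpha}$ gives $|\hat k(\xi)|\le P(1+|\xi|)^{-d-\alpha}$, after increasing $N_1$. By (F1), the kernel $k(x-y)$ is a bilinear form of norm at most $P$.

Each kernel in the superposition therefore has norm at most $P^3$. Taking $N=3N_1+4$ and integrating in $\theta$ proves the lemma. $\square$
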